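# Discovery of rare segment variants below the single-variant detection boundary

Claude

*Autonomous unpublished manuscript*

## Summary

The known detection boundaries for segment variants in aligned sequences treat one variant at a time, whereas a genome carries many. We determine how far the boundary for rare variants can be lowered when $N$ sequences of length $T$ contain $T^\theta$ short variants with independent carriers, where $0<\theta<1$. The noise is standard Gaussian, and $T$ grows at least polynomially but subexponentially in $N$. For Gaussian magnitudes we find the exact exponent of the number of discoverable variants and, apart from one critical case, the boundary for detecting their presence. For polynomial $T$, constant magnitude and $\theta<1/2$, the boundaries have infinitely many phases, and no choice of tuning parameter allows proportion adaptive segment selection to attain all of them. A scan based on truncated products of $p$-values attains them adaptively. It has oracle power up to a factor $T^{o(1)}$ for every distribution of magnitudes whose squared Hellinger distance from noise is $o(N^{-1}\log T)$. An example shows that higher criticism and the Berk–Jones statistic lack this property.

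*Some key words:* Copy number variant; Detection boundary; Higher criticism; Multiple testing; Sparse mixture.

## 1. Introduction

A copy number variant shifts the mean of a short stretch of measurements in the individuals who carry it. Jeng et al. (2013) modelled the measurements at such a segment as a Gaussian mixture across individuals and proposed proportion adaptive segment selection, a scan of a truncated higher criticism statistic. Their benchmark was the boundary of Ingster (1997), Donoho & Jin (2004) and Cai et al. (2011), below which a variant cannot be tested consistently even if its location is known. Chan & Walther (2015) extended the boundary to sequences whose length is exponential in a power of the sample size.

Both lower bounds are proved for a single variant. The analysis of Jeng et al. (2013), however, reported 335 variants among 40 929 markers. When variants are numerous, a few may stand out by chance although a typical one is invisible. Counting these requires the best attainable power at significance levels such as $1/T$, where $T$ is the sequence length, in a region where that power tends to zero. The single-variant boundary does not supply this.

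Several related questions have been studied. Kou & Walther (2019) found the detection boundary for polynomially many segments in one sequence, where there are no unknown carriers. Li et al. (2022) considered estimation under sparsity both between and within groups. Ligo et al. (2015) and Mukherjee & Sen (2020) obtained error rates for a single sparse testing problem, and the latter gave evidence that higher criticism is suboptimal on that scale. Closest to the present work, Li & Siegmund (2015) showed numerically, in the setting of Jeng et al. (2013), that higher criticism loses power at genome-wide levels and is sensitive to its truncation parameter. They favoured statistics of the type introduced by Berk & Jones (1979).

In this paper we compute the optimal power exponent below the boundary, assuming Gaussian noise, short segments, independent carriers and the growth condition (2). From it we derive matching upper and lower bounds for selecting and for detecting many rare variants. The new detection boundary is the lower envelope of infinitely many dilated copies of the classical one. When $T$ is polynomial in the sample size, the $k$th copy corresponds to loci at which $k$ carriers are extreme together, and the procedure of Jeng et al. (2013) exploits only the value of $k$ equal to its truncation parameter. We also prove an oracle property that needs no parametric form for the magnitudes of weak variants, and show that no comparison of ordered $p$-values with fixed critical values shares it. All optimality statements are asymptotic and concern exponents.

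## 2. Statistical model and method

### 2·1. *Statistical model for many segment variants*

We observe
$$
X_{it}=\sum_{I\in\mathbb I}A_{iI}1_{\{t\in I\}}+Z_{it}\qquad(i=1,\ldots,N;\ t=1,\ldots,T),\tag{1}
$$
where $\mathbb I$ is an unknown collection of disjoint intervals of length at most $L$. The $Z_{it}$ are standard normal, and all the $A_{iI}$ and $Z_{it}$ are independent. The variant $I$ has *type* $G$ if $|I|^{1/2}A_{iI}\sim G$ for every $i$. Types may depend on $N$ and may differ between variants.

Put $m=\log T$, $n=N/m$ and $h=\log n$. Throughout, $N\to\infty$ and
$$
n\to\infty,\qquad m/h\to a\in(0,\infty],\qquad L=T^{o(1)}.\tag{2}
$$
Thus $\log N=O(m)$, and $T=N^{a+o(1)}$ if $a<\infty$. Under the condition $\log T=N^{o(1)}$ of Jeng et al. (2013), $n=N^{1+o(1)}$.

For an interval $J$, let $X_{J,i}=|J|^{-1/2}\sum_{t\in J}X_{it}$ and $p_{J,i}=2\bar\Phi(|X_{J,i}|)$, where $\phi$ and $\bar\Phi$ denote the standard normal density and survival function. Write $P$ for the law of $(X_{J,1},\ldots,X_{J,N})$ when $J$ meets no variant, and $Q$ for its law when $J$ is a variant of type $G$. Under $Q$ the coordinates are independent with density $f=\phi*G$. Let $H^2=\int(f^{1/2}-\phi^{1/2})^2$.

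The main example is
$$
G=(1-\pi)\delta_0+\pi N(\mu,\tau^2),\qquad \pi=n^{-\beta+o(1)},\qquad\sigma^2=1+\tau^2,
$$
with $\tau\geq0$ fixed. For fixed $r>0$, rare and common variants are calibrated respectively by
$$
1/2<\beta<1,\qquad \mu^2=\{2r+o(1)\}h,\tag{3}
$$
$$
0\leq\beta<1/2,\qquad|\mu|=n^{-r+o(1)}.\tag{4}
$$
The single-variant boundary under (3) is $r=\rho(\beta)$, where
$$
\rho(\beta)=\begin{cases}0,&\beta\leq1/2,\\ (1-\tau^2)(\beta-1/2),&1/2<\beta\leq1-\sigma^2/4,\\ \{1-\sigma(1-\beta)^{1/2}\}_+^2,&\text{otherwise}.\end{cases}
$$
Calibrating by $n$ instead of $N$ incorporates the correction of Chan & Walther (2015).

As in Jeng et al. (2013), a variant is *discovered* if a selected interval overlaps it, and a selected interval that meets no variant is an *overselection*. Selected intervals have length at most $L$.

Fix $0<\theta<1$. Our lower bounds use the following prior $\Pi$. Take $M=\lfloor T/(3L)\rfloor$ disjoint blocks of length $3L$, and call the middle third of each block a site. Independently for each site, place a variant of type $G$ there with probability $\omega=2T^\theta/M$. With probability tending to one, there are between $T^\theta$ and $3T^\theta$ variants.

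### 2·2. *Truncated product segment selection*

Let $\mathbb J$ be the set of intervals of length at most $L$, and let $\nu\in(0,T)$ be the tolerated expected number of overselections.

*Step* 1. For each $J\in\mathbb J$ and each $K=1,2,4,\ldots$ not exceeding $N$, compute
$$
S_K(J)=\sum_{i=1}^N\log_+\{K/(Np_{J,i})\}.
$$

*Step* 2. Put
$$
U^*(J)=\max_K\{S_K(J)^{1/2}-K^{1/2}\}_+^2,\qquad U(J)=\max\Big\{U^*(J),\ \frac1{2N}\Big(\sum_iX_{J,i}\Big)^2\Big\}.
$$

*Step* 3. Declare $J$ a candidate if $U(J)>\log\{TL(2+\log_2N)/\nu\}$.

*Step* 4. Select a candidate with the largest $U(J)$, discard all candidates that meet it, and repeat until none remain.

Lemma A1 and a union bound give
$$
P(U>y)\leq(2+\log_2N)e^{-y}\qquad(y>0).\tag{5}
$$
Hence the expected number of overselections is at most $\nu$, for every $N$, $T$ and $\mathbb I$.

To test $H_0:\mathbb I=\emptyset$, form the counts
$$
C_j=\#\{J\in\mathbb J:U^*(J)>j\},\qquad C_j'=\#\{(J,i):J\in\mathbb J,\ p_{J,i}\leq e^{-j}\}.
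$$
With $E_0$ denoting expectation under $H_0$, reject if
$$
C-E_0C>jLm(E_0C)^{1/2}\quad\text{for some integer }j\geq1\text{ and some }C\in\{C_j,C_j'\}.\tag{6}
$$

*Remark* 1. The statistic $S_K$ is the soft-thresholded version, due to Zhang et al. (2018), of the truncated product of Zaykin et al. (2002). Zhang et al. also optimize over the truncation point. Step 4 is taken from Jeng et al. (2013), and (6) applies the idea of higher criticism across intervals, as do Kou & Walther (2019). The contribution here is the optimality theory.

## 3. Optimal adaptivity below the single-variant boundary

### 3·1. *Power at genome-wide significance levels*

Let $B(x)$ be the largest power under $Q$ of a test of size at most $T^{-x}$ under $P$. The test may depend on $G$.

**Theorem 1.** *Assume (1) and (2), and let $G=G_N$ be any distributions with $NH^2=o(\log T)$. If $x_N\to x>0$, then each of*
$$
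B(x_N),\qquad Q(U^*>x_Nm),\qquad Q(U>x_Nm)
$$
*equals $T^{o(1)}B(x)$.*

One statistic therefore has the oracle exponent for all such $G$ and all $x$. The property is in the spirit of the universal test of Hoeffding (1965), although here the power tends to zero.

Under (3), with $r<\rho(\beta)$, define
$$
c(v)=\frac{\{(1+v)^{1/2}-r^{1/2}\}^2}{\sigma^2}-(1-\beta),\qquad g(x)=\min\Big\{x,\ \inf_{v\in\mathcal V}\frac{c(xv)}v\Big\},\tag{7}
$$
where $\mathcal V=\{a,a/2,a/3,\ldots\}$ if $a<\infty$ and $\mathcal V=(0,\infty)$ if $a=\infty$.

**Theorem 2.** *Assume (1) and (2), and fix $x>0$.*

(i) *Under (3) with $r<\rho(\beta)$, Theorem 1 applies and $B(x)=T^{-g(x)+o(1)}$.*

(ii) *Under (4) with $\tau=0$ and $r>1/2-\beta$, Theorem 1 applies and $B(x)=T^{-x+o(1)}$.*

(iii) *Under (3) with $r>\rho(\beta)$, $Q(U^*>xm)\to1$. Under (4) with $\tau>0$ or $r<1/2-\beta$, $Q(U>xm)\to1$.*

The term $v=a/k$ in (7) corresponds to $k$ samples exceeding $\{2(1+xv)h\}^{1/2}$ at the same locus. Noise produces this event with probability $T^{-x+o(1)}$, and carriers produce it with probability $T^{-c(xv)/v+o(1)}$. Part (iii) shows that the procedure also covers the classical detectable region.

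### 3·2. *The number of discoverable variants*

Define the selection boundary
$$
\rho_{\rm sel}(\beta)=\min\Big[\rho(\beta),\ \inf_{v\in\mathcal V}\big\{(1+v)^{1/2}-\sigma(1-\beta+\theta v)^{1/2}\big\}_+^2\Big].\tag{8}
$$

**Theorem 3.** *Assume (1) and (2).*

(i) *Suppose that $NH^2=o(\log T)$ and $\nu=T^{1-x+o(1)}$, with $0<x\leq1$. If at least $T^\theta$ variants have type $G$, Steps 1–4 discover at least $T^{\theta+o(1)}B(x)$ of them in expectation. Under $\Pi$, any procedure with at most $\nu$ expected overselections discovers at most $T^{\theta+o(1)}B(x)$ variants in expectation, even if it knows $G$, $\theta$ and the sites.*

(ii) *Assume (3). If $r>\rho_{\rm sel}(\beta)$ and at least $T^\theta$ variants have type $G$, then, with probability tending to one, Steps 1–4 with $\nu=1/m$ make no overselection and discover at least $T^\delta$ variants, for some $\delta>0$. If $r<\rho_{\rm sel}(\beta)$, any procedure with at most $T^{o(1)}$ expected overselections under $\Pi$ discovers no variant, with probability tending to one.*

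For rare variants below $\rho$, the optimal yield is thus $T^{\theta-g(x)+o(1)}$ discoveries for $T^{1-x+o(1)}$ overselections. For common variants below their boundary, Theorem 2(ii) gives the yield of blind guessing, so the classical boundary for selecting them cannot be improved.

### 3·3. *The detection boundary*

Put $\beta_v=\{\beta+(1-\theta)v\}/(1+v)$ and
$$
\rho_{\rm det}(\beta)=\inf_{v\in\mathcal V}\,(1+v)\rho(\beta_v).\tag{9}
$$

**Theorem 4.** *Assume (1)–(3) and $(a,\theta)\neq(\infty,1/2)$. The Type I error of (6) tends to zero. If $r>\rho_{\rm det}(\beta)$, its power tends to one whenever at least $T^\theta$ variants have type $G$, whatever other variants are present. If $r<\rho_{\rm det}(\beta)$, the sum of the two error probabilities of any test of $H_0$ against $\Pi$ tends to one.*

Each curve in (9) is the graph of $\rho$ dilated by the factor $1+v$ about the point $(1-\theta,0)$. The limit $v\to0$ is the single-variant boundary. For finite $a$, the term $v=a$ is the classical boundary for the pooled observations from all loci and samples. The intermediate terms can be smaller than both, as the next section shows.

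## 4. Comparison with other methods

### 4·1. *The truncation parameter of proportion adaptive segment selection*

In terms of the ordered $p$-values of an interval, the statistic of Jeng et al. (2013) is
$$
V=\max_{\alpha_0\leq i\leq N/2}N^{1/2}\frac{i/N-p_{(i)}}{\{p_{(i)}(1-p_{(i)})\}^{1/2}}.
$$
Their procedure applies Step 4, with $V$ in place of $U$, to the intervals on which $V$ exceeds a threshold $\lambda$. Their boundary is the same for all $\alpha_0=N^{o(1)}$. Below it, $\alpha_0$ determines the exponent of the power.

**Theorem 5.** *Assume (1)–(3), $a<\infty$ and $r<\rho(\beta)$. Fix $x>0$, and let $\lambda=\lambda_N>0$ satisfy $P(V>\lambda)\leq T^{-x+o(1)}$. If $\alpha_0=k$ is fixed, then*
$$
Q(V>\lambda)\leq T^{-g_k(x)+o(1)},\qquad g_k(x)=\min\{x,(k/a)c(xa/k)\},
$$
*with equality for a suitable such $\lambda$. If $\alpha_0\to\infty$, then $Q(V>\lambda)\leq T^{-x+o(1)}$.*

**Corollary 1.** *Assume (1)–(3), $\tau=0$ and $\theta<1/2$.*

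(i) *Let $a<\infty$. For each integer $k>a(1-\theta)/\theta$, put*
$$
\beta^{(k)}=1-\theta^2+a\theta(1-\theta)/k,\qquad r^{(k)}=(1-\theta)^2(1+a/k).
$$
*At $\beta^{(k)}$ we have $\rho_{\rm det}=\rho_{\rm sel}=r^{(k)}<\rho$, and for all nearby $\beta$ the unique minimizer in (8) and (9) is $v=a/k$.*

*At $\beta^{(k)}$, let $r$ exceed $r^{(k)}$ by a sufficiently small constant. Then proportion adaptive segment selection, with any sequence $\alpha_0\neq k$ and any $\lambda>0$ such that $P(V>\lambda)\leq T^{-1+o(1)}$, discovers no variant under $\Pi$, with probability tending to one.*

(ii) *Let $a=\infty$. Both boundaries equal $\rho(\beta)$ for $\beta\leq1-\theta^2$, and equal $(1-\theta)(\beta+\theta-1)/\theta$ for $\beta>1-\theta^2$.*

In case (i) each boundary has infinitely many phases, and no choice of $\alpha_0$ attains the selection boundary in all of them, even with knowledge of $\theta$. For example, let $T=N^2$, $\theta=0.4$ and $\beta=0.96$. The single-variant boundary is $0.64$ and the pooled boundary is $0.66$. The true boundary is $0.54$, and proportion adaptive segment selection reaches it only with $\alpha_0=4$.

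### 4·2. *Variants with two magnitudes*

Since $g=\min_kg_k$, one might hope that a well-calibrated combination of order statistics has the oracle property in general. Call a test an *order statistic test* if it rejects when $p_{(i)}\leq t_i$ for some $i$, where $t_1,\ldots,t_N$ are nonrandom. Higher criticism and the one-sided Berk–Jones test are of this form. The following example uses extremely rare variants.

**Proposition 1.** *Let $T=\lfloor N^{5b}\rfloor$ with $b>0$. Let $G$ put mass $N^{-1-j\varepsilon}$ at $\{2(1+jb)\log N\}^{1/2}$ for $j=2,3$, and its remaining mass at zero. If $\varepsilon>0$ is sufficiently small, every order statistic test of size at most $T^{-1+o(1)}$ has power $O(N^{-6\varepsilon})$, even if it depends on $G$. In contrast, $Q(U>x_Nm)\geq N^{-5\varepsilon+o(1)}$ whenever $x_N\to1$.*

## Appendix

### *Preliminary results*

We drop the subscript $J$, write $\Lambda=dQ/dP$, and call a probability *negligible* if it is $o(T^{-C})$ for every $C$. By *monotonicity* we mean that $|Z+t|$ is stochastically increasing in $|t|$ for centred normal $Z$, and that $U^*$, $V$ and all order statistic tests are nondecreasing in each $|X_i|$.

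Let $\ell=f/\phi$ and $F(u)=Q(p_i\leq u)$. At $u=2\bar\Phi(t)$,
$$
F'(u)=\{\ell(t)+\ell(-t)\}/2=\int\cosh(t\xi)e^{-\xi^2/2}\,dG(\xi),
$$
which is nondecreasing in $t\geq0$. So $F$ is concave and $F(u)/u$ is nonincreasing. Together with Minkowski's inequality, this gives
$$
\ell(X_i)\leq2F(p_i)/p_i,\qquad u^{1/2}\leq F(u)^{1/2}\leq u^{1/2}+H.\tag{A1}
$$

**Lemma A1.** *Let $Y_1,\ldots,Y_N$ be independent, each standard exponential with probability $u$ and zero otherwise. Then*
$$
{\rm pr}\Big(\sum_iY_i\geq s\Big)\leq\exp\big[-\{s^{1/2}-(Nu)^{1/2}\}_+^2\big].
$$
*The same bound holds for a binomial variable with parameters $N$ and $u$.*

*Proof.* For $0<t<1$, both moment generating functions are at most $\exp\{Nut/(1-t)\}$. If $s>Nu$, apply Markov's inequality with $1-t=(Nu/s)^{1/2}$. □

**Lemma A2.** *Consider any two laws for one observation, with likelihood ratio $\ell$ and squared Hellinger distance $H^2=o(m/N)$, and let $P$ and $Q$ be their $N$-fold products. Call an observation heavy if $\ell>4$, and let $R$ be the product of $\ell(X_i)$ over the remaining observations. Under $Q$, each observation is heavy with probability at most $4H^2$, and $Q(R>T^\varepsilon)$ is negligible for every $\varepsilon>0$.*

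*Proof.* The first claim holds because $\ell\leq4(\ell^{1/2}-1)^2$ when $\ell>4$. For each integer $b\geq1$, Taylor's theorem gives
$$
t^{b+1}-t\leq b(t-1)+C_b(t^{1/2}-1)^2\qquad(0\leq t\leq4).
$$
Since $E_P\{(\ell-1)1_{\{\ell\leq4\}}\}\leq0$,
$$
E_QR^b=\big[1+E_P\{(\ell^{b+1}-\ell)1_{\{\ell\leq4\}}\}\big]^N\leq\exp(C_bNH^2)=T^{o(1)}.
$$
Apply Markov's inequality with $b$ arbitrarily large. □

Under (3), put $D(z)=(z^{1/2}-r^{1/2})_+^2/\sigma^2$. For fixed $z>0$ we have $D(z)<z$, so the Gaussian tail estimate gives
$$
F(u)-u=n^{-\beta-D(z)+o(1)}\qquad\text{if }u=n^{-z+o(1)}.\tag{A2}
$$
For $v\geq0$ define
$$
\Delta_v=\max_{0\leq z\leq1+v}\{1+z-2\beta+(2\theta-1)v-2D(z)\}.\tag{A3}
$$

**Lemma A3.** *Under (3), $\Delta_v$ has the sign of $r-(1+v)\rho(\beta_v)$. If $\Delta_v<0$, then $n^{1+(2\theta-1)v}H^2\leq n^{\Delta_v/2+o(1)}$.*

*Proof.* Maximizing over $z^{1/2}$ gives
$$
\Delta_0=\begin{cases}1-2\beta+2r/(1-\tau^2),&2r^{1/2}<1-\tau^2,\\2\{1-\beta-D(1)\},&\text{otherwise}.\end{cases}
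$$
This has the sign of $r-\rho(\beta)$ for all $0<\beta<1$ and $r>0$. Rescaling $z$ shows that $\Delta_v/(1+v)$ equals $\Delta_0$ evaluated at $\beta_v$ and $r/(1+v)$. This proves the first claim.

Let $\phi_1$ be the $N(\mu,\sigma^2)$ density. Then
$$
(f^{1/2}-\phi^{1/2})^2\leq\min\{\pi^2(\phi_1^2/\phi+\phi),\ \pi(\phi_1+\phi)\}.
$$
Integrate the first bound over $y^2\leq2(1+v)h$, using $\phi_1(y)\leq n^{-D(z)+o(1)}$ at $y^2=2zh$, and the second over the complement. This gives
$$
n^{1+(2\theta-1)v}H^2\leq n^{\Delta_v+o(1)}+n^{1-\beta+(2\theta-1)v-D(1+v)+o(1)}.
$$
Since $2\theta-1\leq\theta$, taking $z=1+v$ in (A3) bounds the last exponent by $\Delta_v/2+o(1)$. □

Suppose that $r<\rho(\beta)$. Then $r<1$, the function $c$ is convex with $0<c'<1$, and $c(0)\geq-\Delta_0/2>0$. The infimum in (7) is attained, because $c(xv)/v$ tends to infinity as $v\to0$ and approaches $x/\sigma^2$ from below as $v\to\infty$. For $0<x\leq1$, the expression in (A3) at $z=1+xv$ equals
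$$
v\{2\theta-1+x-2c(xv)/v\}.\tag{A4}
$$

### *Proof of Theorem* 1

Let $\delta=\max(nH^2,1/m,1/n)$, which tends to zero, and let $\eta=\{\log(1/\delta)\}^{-1/2}$. Let $K$ be the power of two in $[\eta m,2\eta m)$, and put $u_0=K/N$. Since $\eta\geq\max\{(\log m)^{-1/2},h^{-1/2}\}$,
$$
K\to\infty,\quad K=o(m),\quad NH^2=o(K),\quad u_0=n^{-1+o(1)},\quad Kh/m\to\infty.\tag{A5}
$$
By (A1), $u_0\leq F(u_0)\leq2u_0$ for large $N$. The $Q$-probability of at least $K$ heavy observations is at most $(4eNH^2/K)^K\leq(4e\delta/\eta)^{\eta m}$. This is negligible because $\eta\log(\eta/\delta)\to\infty$.

Define
$$
d(y)=\log\frac{F(u_0)}{F(u_0e^{-y})},\qquad\Gamma(s)=\min\Big\{\sum_{j=1}^Kd(y_j):y_j\geq0,\ \sum_{j=1}^Ky_j=s\Big\}.
$$
The functions $d(y)$ and $y-d(y)$ are nondecreasing and vanish at zero. The same holds for $\Gamma(s)$ and $s-\Gamma(s)$, as is seen by decreasing or increasing the coordinates of a minimizer. In particular $0\leq\Gamma(s)\leq s$, and $\Gamma$ is Lipschitz with constant one. We show that all three quantities in the theorem equal $T^{o(1)}e^{-\Gamma(xm)}$.

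*Upper bound.* Put $s=x_Nm$ and $Y_i=\log_+(u_0/p_i)$. By (A1), a heavy observation has $F(p_i)/p_i>2$, so $p_i<u_0$ and
$$
\ell(X_i)\leq4\exp\{Y_i-d(Y_i)\}.
$$
Outside an event of negligible $Q$-probability, there are at most $K$ heavy observations and $R\leq T^\varepsilon$. Let $S$ be the sum of $Y_i$ over the heavy observations. Their values of $d(Y_i)$ then sum to at least $\Gamma(S)$.

If $S\leq s$, it follows that $\Lambda\leq T^\varepsilon4^Ke^{s-\Gamma(s)}$. This case contributes at most $T^\varepsilon4^Ke^{-\Gamma(s)}$ to the power of a test of size $e^{-s}$.

If $S>s$, then $\sum_{i=1}^Nd(Y_i)\geq\Gamma(s)$. Now $d(Y_i)=\log_+\{F(u_0)/F(p_i)\}$, and $F(p_i)$ is uniform under $Q$. As $NF(u_0)\leq2K$, Lemma A1 bounds the probability of this case by $\exp\{-\Gamma(s)+2(2Ks)^{1/2}\}$.

Since $K=o(m)$, $\Gamma(s)=O(m)$ and $\varepsilon$ is arbitrary, $B(x_N)\leq T^{o(1)}e^{-\Gamma(xm)}$. By (5), the same bound holds for $Q(U>x_Nm)$.

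*Lower bound.* Put $s'=(s^{1/2}+K^{1/2})^2+1=xm+o(m)$, and let $y_1,\ldots,y_K$ attain $\Gamma(s')$. Form $K$ disjoint groups of $\lfloor N/K\rfloor$ samples. Since $\lfloor N/K\rfloor F(u_0)\geq1/2$, group $j$ contains a $p$-value below $u_0e^{-y_j}$ with probability at least
$$
1-\exp\{-e^{-d(y_j)}/2\}\geq e^{-d(y_j)}/4.
$$
If this happens in every group, then $S_K\geq s'$ and $U^*>s$. Hence
$$
Q(U^*>x_Nm)\geq4^{-K}e^{-\Gamma(s')}=T^{o(1)}e^{-\Gamma(xm)}.
$$
Raising the threshold by $\log(2+\log_2N)=o(m)$ and using (5) gives the same lower bound for $B(x_N)$. □

### *Proof of Theorem* 2

(i) Lemma A3 with $v=0$ gives $nH^2\to0$, so it remains to evaluate $\Gamma$. Write $F(u)=(1-\pi)u+\pi F_1(u)$. By (A5) and $\log\bar\Phi(t)\sim-t^2/2$,
$$
\pi F_1(u_0n^{-v})/u_0=n^{-c(v)+o(1)(1+v)}
$$
uniformly in $v\geq0$. Since $c(v)/(1+v)$ is bounded away from zero, we have, again uniformly,
$$
d(vh)=\{1+o(1)\}\,h\min\{v,c(v)\}+O(1).
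$$
The $O(1)$ terms contribute $O(K)=o(m)$ to $\Gamma$.

Subject to $\sum_jv_j=xm/h$, minimizing $\sum_j\min\{v_j,c(v_j)\}$ amounts to maximizing $\sum_j\{v_j-c(v_j)\}_+$. The function $v-c(v)$ is concave and increasing. So if exactly $k\geq1$ terms are positive, their sum is at most the value obtained by setting each of these $v_j$ equal to $xm/(kh)$. With $w_k=kh/m$, it follows that
$$
\Gamma(xm)/m=\min\Big\{x,\ \min_{1\leq k\leq K}w_kc(x/w_k)\Big\}+o(1).
$$
The function $wc(x/w)$ extends continuously to $w=0$ and tends to infinity with $w$. The spacing of the $w_k$ tends to $1/a$, and $w_K\to\infty$ by (A5). Hence $\Gamma(xm)/m\to g(x)$.

(ii) Here $nH^2\leq n\pi^2(e^{\mu^2}-1)\to0$. Hölder's inequality with exponent $1/|\mu|$ gives $F(u)\leq2u^{1-|\mu|}$ for large $N$. As $|\mu|\log u_0\to0$, we get $d(y)\geq(1-|\mu|)y-O(1)$, and so $\Gamma(xm)=xm+o(m)$.

(iii) Take any $K$ in Step 1 and put $u=K/N$. Since $F(t)\geq tF(u)/u$ for $t\leq u$, the statistic $S_K$ stochastically dominates the sum in Lemma A1 with probability $F(u)$. That sum has mean $NF(u)$ and variance at most $2NF(u)$, so its square root is $\{NF(u)\}^{1/2}+O_p(1)$. Therefore $U^*/m\to\infty$ in probability provided that $n\{F(u)^{1/2}-u^{1/2}\}^2\to\infty$. For this it suffices that
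$$
n\{F(u)-u\}^2/u\to\infty,\qquad n\{F(u)-u\}\to\infty.\tag{A6}
$$

Under (3) with $r>\rho(\beta)$, Lemma A3 provides $z\in(0,1)$ with $1+z-2\beta-2D(z)>0$. Choose $u\in[n^{-z},2n^{-z})$. Then (A2) gives (A6).

Under (4) with $\tau>0$, choose $u\in(1/4,1/2]$. Then $F(u)-u$ is at least a constant multiple of $\pi$, and (A6) holds again.

Under (4) with $r<1/2-\beta$, the variable $N^{-1/2}\sum_iX_i$ has bounded variance and squared mean $mn\pi^2\mu^2$, where $n\pi^2\mu^2\to\infty$. □

### *Proof of Theorem* 3

(i) The threshold in Step 3 is $xm+o(m)$. By Theorem 1, variants of type $G$ become candidates independently, each with probability $T^{o(1)}B(x)$. Every candidate meets a selected interval. The number discovered therefore dominates a binomial variable with mean $T^{\theta+o(1)}B(x)$.

For the converse, let $\psi_j(y)$ be the conditional probability under $\Pi$ that a selected interval meets site $j$, given that the vector of standardized sums at that site is $y$. The within-site residuals and the data elsewhere are independent of this vector and of the status of the site. So $\psi_j$ is the same whether or not the site is a variant.

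Put $\psi=M^{-1}\sum_j\psi_j$. An interval of length at most $L$ that meets a site lies within its block. The expected number of overselections is thus at least $M(1-\omega)E_P\psi$, whence $E_P\psi\leq T^{-x+o(1)}$. By Theorem 1, the expected number discovered is $M\omega E_Q\psi\leq T^{\theta+o(1)}B(x)$.

(ii) With $\nu=1/m$, the probability of an overselection tends to zero. If $r<\rho(\beta)$, then $\theta-g(1)$ is positive for $r>\rho_{\rm sel}$ and negative for $r<\rho_{\rm sel}$, because the infimum in (7) is attained. Both claims then follow from Theorem 2(i) and the two bounds just proved, with $x=1$.

If $r>\rho(\beta)$, use Theorem 2(iii). If $r=\rho(\beta)>\rho_{\rm sel}$, use the monotonicity of $U^*$ to compare with a slightly smaller $r$. □

### *Proof of Theorem* 4

*Upper bound.* Intervals whose left endpoints differ by at least $2L$ carry independent data. Each count $C$ in (6) is thus a sum of Bernoulli or binomial variables, each correlated with at most $4L^2$ of the summands. Hence ${\rm var}(C)\leq4L^2E(C)$ for every $\mathbb I$. By Chebyshev's inequality, the Type I error is at most $\sum_j8/(jm)^2\to0$.

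Put $\mathcal E=EC-E_0C$. The same variance bound shows that the power tends to one if, for some $\delta>0$ and some count with $j=O(m)$,
$$
\mathcal E^2\geq T^\delta\max(1,E_0C).\tag{A7}
$$
By monotonicity, every interval makes a nonnegative contribution to $\mathcal E$. We retain only those of the variants of type $G$, and these increase with $|\mu|$.

If $r>\rho(\beta)$, take $C_j$ with $j=\lceil m\rceil$. Then (A7) follows from (5) and Theorem 2(iii). Otherwise we may decrease $r$ so that $\rho_{\rm det}<r<\rho(\beta)$. By Lemma A3, $\Delta_0<0<\Delta_v$ for some $v\in\mathcal V$. There are three cases.

If $\theta\leq1/2$, the expression in (A3) is at most $\Delta_0$ for $z\leq1$. Its maximizer is therefore $z=1+xv$ with $0<x\leq1$. By (A4), $2\{\theta-g(x)\}>1-x$, and in particular $g(x)<x$. For $C_j$ with $j=\lceil xm\rceil$, (5) and Theorems 1 and 2 give $E_0C_j\leq T^{1-x+o(1)}$ and $\mathcal E\geq T^{\theta-g(x)+o(1)}$. Thus (A7) holds.

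If $\theta>1/2$ and $a<\infty$, then $\Delta_a\geq\Delta_v>0$. Choose $z\in(0,1+a]$ at which the expression defining $\Delta_a$ is positive, and take $C_j'$ with $j=\lceil zh\rceil$. Then $E_0C_j'=n^{1+a-z+o(1)}$ and, by (A2), $\mathcal E\geq n^{\theta a+1-\beta-D(z)+o(1)}$. Again (A7) holds.

If $\theta>1/2$ and $a=\infty$, then $N=T^{o(1)}$. The count $C_1'$ has null mean $T^{1+o(1)}$ and $\mathcal E\geq T^\theta$ for large $N$, which gives (A7).

*Lower bound.* Let $0<r<\rho_{\rm det}$. Then $\Delta_v<0$ for all $v\in\mathcal V$, and letting $v\to0$ in (9) shows that $r<\rho(\beta)$. Taking $x=1$ in (A4) gives $g(1)>\theta$. If $a=\infty$ we must have $\theta<1/2$, since $\rho_{\rm det}=0$ for $\theta>1/2$.

The likelihood ratio of $\Pi$ to $H_0$ is a product of $M$ independent copies of $1+\omega(\Lambda-1)$. By subadditivity of squared Hellinger distance, it suffices to prove that
$$
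M\,E_P\min\{\omega^2(\Lambda-1)^2,\ \omega|\Lambda-1|\}\to0.\tag{A8}
$$

On $\{\Lambda\leq T^\delta\}$ we have $(\Lambda-1)^2\leq4T^\delta(\Lambda^{1/2}-1)^2$. This event contributes at most $T^{2\theta-1+\delta+o(1)}\min(2,NH^2)$ to (A8). The bound tends to zero for a small fixed $\delta>0$: directly if $\theta<1/2$, and by Lemma A3 with $v=a$ otherwise.

Any event $A\subset\{\Lambda>1\}$ with $P(A)\leq T^{-1+o(1)}$ contributes at most
$$
M\omega Q(A)\leq T^{\theta-g(1)+o(1)}.\tag{A9}
$$
By Markov's inequality this covers $\{\Lambda>T\}$.

The remaining range is covered by $O(m)$ events $\{e^j<\Lambda\leq e^{j+1}\}$ with $j\geq\delta m-1$. Let $A$ be one with the largest contribution, and write $P(A)=T^{-x_N}$. Any subsequence has a further subsequence along which $x_N\to x\in[\delta,\infty]$. If $x\geq1$, (A9) applies. If $x<1$, then
$$
T^{\delta-x+o(1)}\leq Q(A)\leq T^{-g(x)+o(1)}.
$$
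So $g(x)<x$, and $g(x)=c(xv)/v$ for some $v\in\mathcal V$. By (A4), the contribution of $A$ is at most
$$
eM\omega^2Q(A)^2/P(A)\leq T^{2\theta-1+x-2g(x)+o(1)}\leq T^{\Delta_v/v+o(1)}.
$$
In both cases the bound is a negative power of $T$, which absorbs the factor $O(m)$. This proves (A8). □

### *Proof of Theorem* 5

We have $V>\lambda$ exactly when $p_{(i)}<t_i$ for some $\alpha_0\leq i\leq N/2$, where $t_i<i/N$ solves
$$
i=Nt_i+\lambda\{Nt_i(1-t_i)\}^{1/2}.\tag{A10}
$$
We first show that, for fixed $\alpha_0=k$ and $\lambda^2=n^y$ with $y>0$,
$$
P(V>\lambda)=n^{-ky+o(1)},\qquad Q(V>\lambda)=n^{-k\min\{y,c(y)\}+o(1)}.\tag{A11}
$$
By (A2), $NF(u)=n^{-\min\{y,c(y)\}+o(1)}$ when $u=n^{-1-y+o(1)}$. Since $Nt_k\sim k^2/\lambda^2$, the event $p_{(k)}<t_k$ gives the lower bound under $Q$.

For the upper bound, fix $0<\delta<y/2$. Equation (A10) gives $Nt_i\leq2i^2/\lambda^2$. Rejection at a rank $i\leq n^\delta$ therefore implies $p_{(k)}\leq u$, with $u=n^{-1-y+2\delta+o(1)}$. This has probability at most $\{NF(u)\}^k$.

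For $i>n^\delta$, considering $Nt_i\leq i/4$ and $Nt_i>i/4$ separately in (A10) gives
$$
i^{1/2}-(Nt_i)^{1/2}\geq\min(i^{1/2}/2,\ \lambda/6).
$$
As $a<\infty$, Lemma A3 gives $NH^2\to0$, so $\{NF(t_i)\}^{1/2}\leq(Nt_i)^{1/2}+1$ by (A1). By the binomial bound in Lemma A1, rejection at any of these ranks has negligible probability. Letting $\delta\to0$ proves (A11) for $Q$. The proof for $P$ is the same with $F(u)=u$.

For fixed $\alpha_0=k$, the size condition and (A11) force $\lambda^2\geq n^y$ eventually, for every $0<y<xa/k$. This gives the stated bound, and $\lambda^2=n^{xa/k}$ gives equality.

Now let $\alpha_0\to\infty$, and fix $y>0$ with $y<c(y)$. Along indices with $\lambda^2\geq n^y$, the power is negligible, by comparison with (A11) for arbitrarily large $k$.

Along the other indices, (A10) gives $t_i>t_*=n^{-y}/(4N)$ for all $i$. The test then depends only on the censored variables $\max(p_i,t_*)$. Their likelihood ratio is at most $F(t_*)/t_*$, which tends to one by (A2), and their Hellinger distance is at most $H$. No censored observation is heavy, so Lemma A2 bounds the power by $T^\varepsilon P(V>\lambda)$ plus a negligible term, for every $\varepsilon>0$. □

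### *Proof of Corollary* 1

Put $\bar\rho(\beta)=\{1-(1-\beta)^{1/2}\}^2$. Then $\bar\rho\geq\rho$, with equality on $[3/4,1)$, and the term indexed by $v$ in (8) is $(1+v)\bar\rho(\beta_v)$. In particular $\rho_{\rm det}\leq\rho_{\rm sel}\leq\rho$.

The function $\rho$ is convex on $(0,1)$ and strictly convex on $(3/4,1)$. Its tangent at $1-\theta^2$ is $t(\beta)=(1-\theta)(\beta+\theta-1)/\theta$. For all $v\geq0$, therefore,
$$
(1+v)\bar\rho(\beta_v)\geq(1+v)\rho(\beta_v)\geq(1+v)t(\beta_v)=t(\beta).
$$
The second inequality is strict unless $\beta_v=1-\theta^2$, that is, unless $\beta=1-\theta^2+v\theta(1-\theta)$. In that case both are equalities. For $a<\infty$ the set $\mathcal V\cup\{0\}$ is compact and $a/k$ is isolated in it. The assertions in (i) about the boundaries follow by continuity.

At $\beta^{(k)}$, with $r$ slightly above $r^{(k)}$, we thus have $r<\rho$ and $g_j(1)>\theta$ for every $j\neq k$. Under $\Pi$, each variant $I$ meets at most $2L^2$ intervals $J\in\mathbb J$, none of which meets another variant. On such an interval the standardized shifts are multiplied by $|I\cap J|/(|I||J|)^{1/2}\leq1$. By monotonicity, the expected number discovered is at most $4L^2T^\theta Q(V>\lambda)$. By Theorem 5 this tends to zero along every subsequence on which $\alpha_0$ is constant or diverges, and hence along the whole sequence.

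In (ii), if $\beta>1-\theta^2$, some $v>0$ gives equality above. If $1/2<\beta\leq1-\theta^2$, the tangent $l$ to $\rho$ at $\beta$ has positive slope and vanishes at $\max\{1/2,1-(1-\beta)^{1/2}\}\leq1-\theta$. Hence
$$
(1+v)\rho(\beta_v)\geq l(\beta)+v\,l(1-\theta)\geq\rho(\beta).\qquad\square
$$

### *Proof of Proposition* 1

We have $NH^2\leq2N\{1-G(\{0\})\}\to0$. With probability at least a constant multiple of $N^{-5\varepsilon}$, there is a carrier of each magnitude with positive noise. Their $p$-values are at most $N^{-1-2b}$ and $N^{-1-3b}$, so $S_1\geq m$ and $U\geq(m^{1/2}-1)^2$. Theorem 1 gives the claim about $U$.

For an order statistic test, the size condition forces $t_1\leq N^{-1-5b+o(1)}$ and $t_2\leq N^{-1-5b/2+o(1)}$. The probability of three or more carriers, or of two with the larger magnitude, is $O(N^{-6\varepsilon})$. By monotonicity, it remains to bound the conditional power given exactly one carrier of each magnitude.

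Put $t_*=N^{-1-b}$. There is $\kappa>0$, depending only on $b$, such that the following hold with conditional probability $1-O(N^{-\kappa})$: all noncarriers have $p$-values above $t_*$, both carriers have $p$-values above $t_1$, and the weaker carrier has a $p$-value above $t_2$. Ranks 1 and 2 then do not reject.

In this situation rejection implies the event $A$ that the $N-2$ null $p$-values all exceed $t_*$ and that, for some $i\geq3$, at least $i-2$ of them are at most $t_i$. Such a $t_i$ exceeds $t_*$. Under $P$, consider the event that a given pair of $p$-values lies below $t_*$ while the others satisfy $A$. These events imply rejection and are disjoint for distinct pairs. Thus
$$
\binom N2t_*^2\,{\rm pr}(A)\leq N^{-5b+o(1)},
$$
so ${\rm pr}(A)\leq N^{-3b+o(1)}$. The result follows whenever $6\varepsilon<\min(\kappa,3b)$. □
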